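# The Itô Drift Correction in Stochastic Equilibrium Tracking: Lower Bounds and Sharp Rates for Euclidean Contracting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how badly a system that contracts in a Euclidean norm can track an equilibrium moved by a diffusion input. As in the upper bounds of Kawano, Betteti, Davydov and Bullo, the input reverts to its mean at the contraction rate $c$. First, we fix a Lipschitz equilibrium map in state dimension at least two, and a stationary Ornstein–Uhlenbeck or Jacobi input. Up to an explicit additive term, the supremum of the stationary mean error over contracting Lipschitz vector fields is the expected variation rate of the Itô drift of the equilibrium, divided by $c$. This supremum is finite exactly when the equilibrium curve is a quasimartingale, and gradient flows suffice for the lower bound. Second, for Ornstein–Uhlenbeck inputs and prescribed Lipschitz constants, we find the worst mean-square error over all dimensions up to universal factors. If only the Lipschitz constant of the equilibrium map and the condition number $L/c$ are constrained, this error exceeds that of a linear filter by a factor of order $1$, $\sqrt{L/c}$ and $L/c$ for affine, gradient and general contracting dynamics, respectively.

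## 1 Introduction

A contracting system $\dot x=F(x,u)$ has one equilibrium $\phi(u)$ for each frozen input. If the contraction rate is $c$ and $\phi$ is $\kappa$-Lipschitz, an input of speed $v$ is tracked with asymptotic error at most $\kappa v/c$. Nothing else about $F$ matters. In this work, we ask what replaces this principle when the input is a diffusion.

Our starting point is the tracking theorem of Kawano, Betteti, Davydov and Bullo [1, Section 4.1]. Their input is a signal of speed $v$ plus Ornstein–Uhlenbeck (OU) noise of intensity $\sigma$. Their field is $\ell$-Lipschitz in $u$, and the state noise has intensity $\sigma_x$. With their free parameter set to $1/2$, they obtain

$$
\limsup_{t\to\infty}\mathbb E|x_t-\phi(u_t)|^2\le \frac{\sigma_x^2}{c}+\frac{4\ell^2v^2}{c^4}+\frac{3\ell^2\sigma^2}{c^3}+\frac{h^2\sigma^4}{2c^2}. \tag{1}
$$

The Itô drift correction constant $h$ bounds the normalized Laplacian of $\phi$. It has no deterministic counterpart, and it enters through an application of Itô's formula to $\phi(u_t)$. The constant $\ell$ enters only through $\kappa\le\ell/c$, an inequality that can be very loose. We determine when the Itô correction produces actual tracking error, and how far (1) can be improved.

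*Literature review:* Deterministic tracking bounds for contracting dynamics are given in [2, 3], and the mean-square effect of state noise in [4]. Apart from [1], the closest work is Wu [5], who proves path concentration for fast–slow systems with noise on the slow variable. Those estimates also contain a Hessian term, and they are upper bounds. In discrete time, [6] gives upper and lower bounds for minimizers with bounded increments, [7] treats stochastic drift, and [8] treats drifting affine fixed points. We are not aware of earlier worst-case lower bounds in terms of the Itô drift of the equilibrium.

Several ingredients are classical. Fukushima [9] characterized the semimartingale functions of a symmetric Markov process by an inequality of the type used in Definition 2. Our finiteness criterion is analogous to the Bichteler–Dellacherie theorem [10], with contracting fields in place of bounded integrands. Our gradient examples penalize Moreau's sweeping process [11], and they rectify noise as a Brownian ratchet does [12].

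*Contributions:* Theorem 4 evaluates the worst mean error for each Lipschitz equilibrium map in dimension at least two, up to an explicit additive term. It covers both noise models of [1], the OU process and the Jacobi diffusion (JD). It shows that a bound depending only on $c$, the input and $\phi$ must account for the Itô correction. For example, a gradient flow can be arbitrarily far, on average, from a $1$-Lipschitz minimizer that is confined to an arbitrarily small circle.

Theorems 8 and 9 concern OU inputs. Up to a universal factor, the last two terms of (1) can be replaced by

$$
\frac{\kappa^2\sigma^2}{c}\left(1+\min\left\{\frac{h^2\sigma^2}{c\kappa^2},\ \frac Lc,\ \sqrt{\frac{\ell}{c\kappa}}\right\}\right), \tag{2}
$$

where $L$ is the Lipschitz constant of $F$ in $x$. Planar systems with a scalar input attain this order whenever $L\ge c$ and $\ell\ge c\kappa$. For gradient flows, $L/c$ improves to $\sqrt{L/c}$. That order is sharp when $\ell$ and the dimension are unrestricted.

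*Paper organization:* Section 2 fixes the setting. Section 3 treats a given equilibrium map, and Section 4 treats given Lipschitz constants. Section 5 concludes, and the Appendices contain the deferred proofs.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$. A weighted $\ell_2$-norm reduces to it by a linear change of coordinates. We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, $r_+=\max\{r,0\}$ and $\hat y=y/|y|$, with $\hat 0=0$. The standard basis vectors are $\mathbf e_j$. The relations $\lesssim$ and $\asymp$ hide universal constants only.

### 2.2 Ornstein–Uhlenbeck and Jacobi Diffusion Inputs

For $c,\sigma>0$, we consider

$$
du_t=-cu_t\,dt+\frac{\sigma}{\sqrt m}\,dB_t\quad\text{on }\mathcal U=\mathbb R^m, \tag{OU}
$$

$$
du_{t,j}=-c(u_{t,j}-\theta_j)\,dt+\sigma\sqrt{u_{t,j}(a_j-u_{t,j})}\,dB_{t,j}\quad\text{on }\mathcal U=\prod_{j=1}^m[0,a_j]. \tag{JD}
$$

In (JD), $\theta$ is constant and satisfies the Feller condition $\frac{\sigma^2}{2c}\le\theta_j/a_j\le1-\frac{\sigma^2}{2c}$. Except in Theorem 8, the input is stationary and defined for all $t\in\mathbb R$. A function of $u$ is then identified with its value at $u_0$.

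We use the following standard facts [13]. Both processes are reversible. Their semigroup $P_t$ has a self-adjoint generator $\mathcal L$, for which polynomials form a core. Its domain contains the smooth maps with polynomially bounded derivatives. The Dirichlet form is

$$
\mathcal E(\phi,\psi)=\frac12\sum_{j=1}^m\mathbb E\big[\gamma_j\langle\partial_j\phi,\partial_j\psi\rangle\big],\qquad \mathcal E(\phi):=\mathcal E(\phi,\phi),
$$

with $\gamma_j=\sigma^2/m$ for (OU) and $\gamma_j=\sigma^2u_j(a_j-u_j)$ for (JD). The form domain $\mathcal D$ contains all Lipschitz maps. The class $\mathcal T$ of smooth maps on $\mathbb R^m$ that are constant outside a compact set is dense in $\mathcal D$. A sequence that converges in $L^2$ with bounded energy converges weakly in $\mathcal D$.

### 2.3 Contracting Dynamics and Their Stationary Response

A continuous field $F:\mathbb R^n\times\mathcal U\to\mathbb R^n$ is *admissible* if it satisfies:

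- **A1.** Contraction in $x$: $\langle F(x,u)-F(y,u),x-y\rangle\le-c|x-y|^2$.
- **A2.** Lipschitz in $x$: $|F(x,u)-F(y,u)|\le L|x-y|$ with $L<\infty$.
- **A3.** Lipschitz equilibrium map: the zero $\phi(u)$ of $F(\cdot,u)$ is $\kappa$-Lipschitz in $u$, with $0<\kappa<\infty$.

It is a *gradient field* if $F=-\nabla_xf$ for some $f$. Section 4 uses two further conditions, in which the value $\infty$ means that the condition is not imposed:

- **A4.** Lipschitz in $u$: $|F(x,u)-F(x,u')|\le\ell|u-u'|$.
- **A5.** Bounded Itô correction: $\phi$ is of class $C^2$ and $|\Delta\phi|\le mh$.

For admissible $F$, the solutions of $\dot x=F(x,u_t)$ started from $0$ at time $-T$ converge as $T\to\infty$. The limit $x_t$ is stationary and attracts every solution at rate $c$. It has all moments, because $|x_t|\le L\int_0^\infty\exp(-cs)|\phi(u_{t-s})|\,ds$. The *tracking error* is $e=x-\phi(u)$. Expectations without a time index refer to the stationary regime.

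**Lemma 1** (Stationarity identities). *Let $y_t$ be an adapted $C^1$ process such that $(u,y)$ is stationary and $y,\dot y$ have all moments. Then $\bar y:=\mathbb E[y_0\mid u_0]$ belongs to $\mathcal D$, and*

$$
\mathbb E\langle\psi,\dot y\rangle=\mathcal E(\psi,\bar y)\qquad\text{for all }\psi\in\mathcal D. \tag{3}
$$

*Both sides equal $-\mathbb E\langle\mathcal L\psi,y\rangle$ when $\psi$ is in the domain of $\mathcal L$. Moreover, for admissible $F$,*

$$
-\mathbb E\langle F,e\rangle=\mathbb E\langle F,\phi\rangle=\mathcal E(\phi,\bar x). \tag{4}
$$

*Proof.* For polynomial $\psi$, apply Itô's formula to the stationary process $\langle\psi(u_t),y_t\rangle$. This gives $\mathbb E\langle\mathcal L\psi,\bar y\rangle=-\mathbb E\langle\psi,\dot y\rangle$. Polynomials form a core, so $\bar y$ is in the domain of $\mathcal L$ and $-\mathcal L\bar y=\mathbb E[\dot y_0\mid u_0]$. This proves the claims about $y$. Stationarity of $|x|^2$ gives $\mathbb E\langle F,x\rangle=0$, and (4) follows. ∎

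## 3 Worst-Case Tracking of a Given Equilibrium Map

The following quantity measures the Itô drift of $\phi(u_t)$ without requiring second derivatives.

**Definition 2** (Drift variation). For a Lipschitz map $\phi:\mathcal U\to\mathbb R^n$, let

$$
V(\phi):=\sup\{\mathcal E(\phi,\psi):\psi\in\mathcal D,\ |\psi|\le1\}\in[0,\infty].
$$

**Lemma 3** (Formulas for the drift variation).

1. *$V(\phi)=\sup_{s>0}s^{-1}\|P_s\phi-\phi\|_1=\lim_{s\downarrow0}s^{-1}\|P_s\phi-\phi\|_1$. In particular, $V(\phi)=\mathbb E|\mathcal L\phi|$ if $\phi$ is in the domain of $\mathcal L$.*
2. *If $n\ge2$, then $V(\phi)=\sup\{\mathcal E(\phi,d):d\in\mathcal T,\ |d|\equiv1\}$.*

The proof is in Appendix A. By item 1 and the Markov property, $V(\phi)$ is the supremum of

$$
\sum_k\mathbb E\,\big|\mathbb E[\phi(u_{t_{k+1}})-\phi(u_{t_k})\mid\mathcal F_{t_k}]\big|
$$

over partitions of $[0,1]$. Thus $V(\phi)<\infty$ says precisely that $\phi(u_t)$ is a quasimartingale on bounded intervals [10].

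**Theorem 4** (Worst-case mean tracking error). *Let $u$ be a stationary OU or JD input, let $n\ge2$, and let $\phi:\mathcal U\to\mathbb R^n$ be Lipschitz. Then*

$$
\frac{V(\phi)}{c}\ \le\ \sup_F\,\mathbb E|e|\ \le\ \frac{V(\phi)}{c}+\sqrt{\frac{\mathcal E(\phi)}{c}}, \tag{5}
$$

*where $F$ ranges over the admissible fields with rate $c$ and equilibrium map $\phi$, with no common bound on their Lipschitz constants. The same holds if $F$ is restricted to gradient fields that are globally Lipschitz in $(x,u)$. In particular, the supremum is finite if and only if $\phi(u_t)$ is a quasimartingale on bounded intervals.*

The lower bound comes from a moving cone. Let $d$ be a smooth unit vector field with bounded derivatives, and let $b\in(0,1)$ and $K>0$. With $e=x-\phi(u)$, define

$$
q=\big(b|e|-\langle d(u),e\rangle\big)_+,\qquad f=\frac c2|e|^2+\frac K2q^2,\qquad F=-\nabla_xf=-ce+Kq(d-b\hat e). \tag{6}
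$$

The function $q^2/2$ is convex and $C^1$ in $x$. Where $q>0$, its Hessian is $(d-b\hat e)(d-b\hat e)^\top+bq(I-\hat e\hat e^\top)/|e|$, which has norm at most $6$. Hence $F$ is admissible, with equilibrium map $\phi$ and $L=c+6K$. Also, $-\langle F,e\rangle=c|e|^2+Kq^2$.

Informally, the wall of the cone $\{q=0\}$ pushes at right angles to $e$, so it turns the error without shortening it. If the axis $d$ points against $\mathcal L\phi$, the equilibrium always drifts away from the state. The next lemma makes this precise without differentiating $\phi$ twice.

**Lemma 5** (A probe for the moving cone). *For the field (6), there is an adapted process $g$ with $|g|\le1$, jointly stationary with $(u,x)$, such that*

$$
\dot g=Kp\,(d-bg),\qquad p:=(b-\langle g,d\rangle)_+ .
$$

*It satisfies*

$$
\mathcal E(\phi,\bar g)\le c\,\mathbb E|e|+2K\,\mathbb E[pq]. \tag{7}
$$

*Moreover, with $K'=(1-b^2)K$ and $\Gamma=\frac12\sum_j\gamma_j\langle g,\partial_jd\rangle^2$,*

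$$
K'\mathbb Ep\le\mathbb E|\mathcal Ld|,\qquad K'\mathbb Ep^2\le\mathbb E\big[p|\mathcal Ld|+\Gamma\big],\qquad K'\mathbb Ep^3\le\mathbb E\big[p^2|\mathcal Ld|+2p\Gamma\big]. \tag{8}
$$

*Proof.* If $|g|\ge1$, then $\langle g,\dot g\rangle\le0$, so the unit ball is invariant. Start the Feller process $(u,x,g)$ with $(u,x)$ stationary and $g=0$. Its laws are tight, and the Krylov–Bogoliubov argument gives a stationary version with the same $(u,x)$-marginal.

Since $|g|\le1$,

$$
\langle F,g\rangle\ge-c|e|+Kq(\langle d,g\rangle-b)\ge-c|e|-Kpq,
$$

$$
\langle e,\dot g\rangle\ge Kp(\langle e,d\rangle-b|e|)\ge-Kpq.
$$

Stationarity of $\langle x,g\rangle$ gives

$$
0=\mathbb E\big[\langle F,g\rangle+\langle e,\dot g\rangle+\langle\phi,\dot g\rangle\big]. \tag{9}
$$

Together with (3), this proves (7).

The process $\eta=\langle g,d\rangle$ has drift $Kp(1-b\eta)+\langle g,\mathcal Ld\rangle\ge K'p-|\mathcal Ld|$ and quadratic variation rate $2\Gamma$. Apply Itô's formula to $\eta$, $p^2/2$ and $p^3/3$, and take stationary expectations. This gives (8). For $p^2/2$, we first mollify the function $(b-\eta)_+^2/2$, whose second derivative is at most $1$. ∎

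*Proof of Theorem 4.* (Lower bound) Fix $d\in\mathcal T$ with $|d|\equiv1$, and consider (6). We first keep $b$ fixed and let $K\to\infty$. In this step, $C$ denotes constants independent of $K$.

The variables $\mathcal Ld$, $\Gamma$ and $p$ are bounded. By (8), $\mathbb Ep\le C/K$, and then $\mathbb Ep^3\le C/K^2$. The Cauchy–Schwarz inequality gives $K\mathbb Ep^2\le CK^{-1/2}$.

Let $w=\sqrt{1+|u|^2}$, so that $|\phi|\le Cw$. Since $\langle F,d\rangle\ge(1-b)Kq-c|e|$, Lemma 1 with $y=x$ and $\psi=wd$ yields

$$
(1-b)K\,\mathbb E[qw]\le c\,\mathbb E[|e|w]+\|x\|_2\|\mathcal L(wd)\|_2\le C(1+\|e\|_2).
$$

By (4),

$$
c\|e\|_2^2+K\mathbb Eq^2=\mathbb E\langle F,\phi\rangle\le C\,\mathbb E[(c|e|+2Kq)w]\le C(1+\|e\|_2).
$$

Hence $K\mathbb Eq^2\le C$, and $K\mathbb E[pq]\le CK^{-1/4}$.

We next bound the energy of $\bar g$. From $|g|\le1$ and $\langle g,d\rangle\ge b-p$, we get

$$
|g-d|^2\le2(1-b+p),\qquad |d-bg|^2\le2(1-b+p).
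$$

Jensen's inequality gives $|\bar g-d|^2\le2(1-b+\bar p)$, where $\bar p=\mathbb E[p\mid u_0]$. By Lemma 1 and (8),

$$
\begin{aligned}
\mathcal E(\bar g)&=\mathbb E\langle d,\dot g\rangle+\mathbb E\langle\bar g-d,\dot g\rangle\\
&\le\mathbb E|\mathcal Ld|+K\,\mathbb E\big[p\,(2(1-b)+p+\bar p)\big]\le3\,\mathbb E|\mathcal Ld|+2K\mathbb Ep^2 .
\end{aligned}
$$

Now let $b\to1$, with $K=K(b)$ so large that $\mathbb Ep$, $K\mathbb Ep^2$ and $K\mathbb E[pq]$ tend to zero. Then $\bar g\to d$ in $L^2$ with bounded energy, so $\mathcal E(\phi,\bar g)\to\mathcal E(\phi,d)$. By (7), $c\sup_F\mathbb E|e|\ge\mathcal E(\phi,d)$. Item 2 of Lemma 3 gives the lower bound in (5).

It remains to make the fields globally Lipschitz in $u$. Let $\chi$ be a smooth compactly supported function equal to $1$ on the unit ball, and set

$$
f_R=\frac c2|e|^2+\frac K2\chi(e/R)\,q^2+C_0K(|e|-R/2)_+^2 .
$$

Choose $C_0$, independently of $R$, so that the Hessian of the middle term has norm at most $C_0K$. That Hessian is positive semidefinite for $|e|<R$. For $|e|\ge R$, the Hessian of $(|e|-R/2)_+^2$ is at least $I$. Thus $F_R=-\nabla_xf_R$ is admissible with equilibrium map $\phi$, and it is globally Lipschitz in $(x,u)$.

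The difference $|F_R-F|$ is at most a fixed multiple of $|e|\mathbf 1_{\{|e|>R/2\}}$. By contraction, the stationary response $x^R$ satisfies $c\,\mathbb E|x^R-x|\le\mathbb E|F_R(x,u)-F(x,u)|$, which tends to zero as $R\to\infty$.

(Upper bound) Let $F$ be admissible and let $\psi=s^{-1}\int_0^sP_r\phi\,dr$. Then $\mathcal E(\psi)\le\mathcal E(\phi)$, and $\|\mathcal L\psi\|_1\le V(\phi)$ by Lemma 3. The process

$$
M_t=\psi(u_t)-\psi(u_0)-\int_0^t\mathcal L\psi(u_r)\,dr
$$

is a continuous martingale with $\mathbb E|M_t|^2=2t\,\mathcal E(\psi)$. Let $dz=F(z+\phi(u),u)\,dt-dM$ with $z_0=0$. Itô's formula and A1 give $\mathbb E|z_t|^2\le\mathcal E(\phi)/c$.

The remainder $y=x-\psi(u)-z$ satisfies $\dot y=F(x,u)-F(z+\phi,u)-\mathcal L\psi$. By A1 and A2, for almost every $t$,

$$
\frac{d}{dt}|y|\le-c|y|+L|\psi-\phi|+|\mathcal L\psi| .
$$

Since $e=y+z+\psi-\phi$, letting $t\to\infty$ gives

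$$
\mathbb E|e|\le\frac{V(\phi)}c+\sqrt{\frac{\mathcal E(\phi)}c}+\Big(1+\frac Lc\Big)\|\psi-\phi\|_1 .
$$

The last term vanishes as $s\downarrow0$. ∎

**Corollary 6** (Necessity of the Itô correction). *Let $m=1$, identify $\mathbb R^2$ with $\mathbb C$, and take suprema over the gradient fields of Theorem 4.*

1. *Let $\phi(u)=\rho\exp(\mathrm i\lambda u)$ with $\rho,\lambda>0$, so that $\kappa=\rho\lambda$ and $h=\rho\lambda^2$. For the OU input, $\sup_F\mathbb E|e|\ge h\sigma^2/(2c)$.*
2. *For the same map and the JD input with $\theta=a/2$, $\sup_F\mathbb E|e|\ge h_{\mathsf{JD}}\sigma^2/(3c)$. Here $h_{\mathsf{JD}}=\sup_uu(a-u)|\phi''(u)|$ is the correction constant of [1].*
3. *For the OU input and the Lipschitz map $\phi(u)=(u^2\sin(1/u),0)$, $\phi(0)=0$, we have $\sup_F\mathbb E|e|=\infty$.*

*Proof.* For the circle, $\phi'\perp\phi''$, so $V(\phi)\ge\frac12\rho\lambda^2\,\mathbb E\gamma_1$. This gives item 1. For item 2, stationarity of $(u-\theta)^2$ gives $\mathbb E[u(a-u)]=\frac{a^2}4\cdot\frac{2c}{2c+\sigma^2}$, and the Feller condition gives $\sigma^2\le c$. In item 3, finiteness of $V(\phi)$ would force the product of $\phi'$ and the Gaussian density to have bounded variation. This product has no essential one-sided limit at $0$. ∎

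The effect requires both nonlinearity and a second state dimension.

**Proposition 7** (Affine and scalar dynamics). *Let $F$ be admissible.*

1. *If $F$ is affine in $x$, then $\mathbb E|e|^2\le\mathcal E(\phi)/c$ for both inputs. For the OU input, this is at most $\kappa^2\sigma^2/(2c)$.*
2. *If $n=1$ and the input is OU, then $\mathbb E|e|^2\le7\kappa^2\sigma^2/c$.*

The proof is in Appendix B.

**Remark 1** (Comparisons).

(i) Item 1 of Corollary 6 gives $\sup_F\mathbb E|e|^2\ge h^2\sigma^4/(4c^2)$, which is half of the last term of (1).

(ii) The circle has radius $\kappa^2/h$. As $h\to\infty$ with $\kappa$ fixed, the set of equilibria shrinks to a point while the worst error diverges. For differentiable inputs of bounded speed, all of these systems share the bound $\kappa v/c$. ◁

## 4 Sharp Bounds for Stochastic Equilibrium Tracking

The fields in Section 3 become arbitrarily stiff. We now quantify the gain from bounding $L$ and $\ell$, for OU inputs. Define

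$$
H=\frac{h^2\sigma^2}{c\kappa^2},\qquad N=\min\left\{H,\ \frac Lc,\ \sqrt{\frac\ell{c\kappa}}\right\}.
$$

### 4.1 Upper Bounds

As in [1], consider

$$
dx_t=F(x_t,u_t)\,dt+\Sigma(x_t,u_t)\,dB^x_t,\qquad u_t=\theta(t)+\xi_t, \tag{10}
$$

where $\xi$ solves (OU), $B^x$ is an independent Brownian motion, and $\theta$ is deterministic and $C^1$.

**Theorem 8** (Stochastic equilibrium tracking: upper bounds). *Let $F$ be continuous and satisfy A1–A5, where $h$ and $\ell$ may be infinite. Let $\Sigma$ be continuous and uniformly Lipschitz in $x$, with $\operatorname{trace}(\Sigma^\top\Sigma)\le\sigma_x^2$. Let $v=\limsup_{t\to\infty}|\dot\theta(t)|$. Then every solution of (10) with square integrable $(x_0,\xi_0)$ satisfies*

$$
\limsup_{t\to\infty}\mathbb E|x_t-\phi(u_t)|^2\lesssim\frac{\sigma_x^2}c+\frac{\kappa^2v^2}{c^2}+\frac{\kappa^2\sigma^2}c(1+N). \tag{11}
$$

*If $F$ is a gradient field, $N$ may be replaced by $\min\{N,\sqrt{L/c}\}$.*

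*Proof.* See Appendix C. ∎

### 4.2 Matching Lower Bounds

**Theorem 9** (Stochastic equilibrium tracking: sharp rates). *Fix $c,\sigma,\kappa>0$, $h\in[0,\infty]$, $L\in[c,\infty)$ and $\ell\in[c\kappa,\infty]$. Consider $\dot x=F(x,u_t)$ with a stationary OU input.*

1. *Over all dimensions $n,m$ and all admissible fields satisfying A1–A5 with these constants,*
$$
\sup\mathbb E|e|^2\asymp\frac{\kappa^2\sigma^2}c(1+N).
$$
*The lower bound holds already for $n=2$, $m=1$.*

2. *Over all dimensions and all such gradient fields, with $\ell=\infty$,*
$$
\sup\mathbb E|e|^2\asymp\frac{\kappa^2\sigma^2}c\Big(1+\min\big\{H,\sqrt{L/c}\big\}\Big).
$$
*The lower bound uses $n,m\lesssim1+\min\{H,\sqrt{L/c}\}$.*

*Proof.* See Appendix D. ∎

**Remark 2** (Comparisons).

(i) We may always take $\kappa\le\ell/c$. Then (11) implies (1), up to a universal factor, without the Hessian term or any differentiability assumption. More precisely, the coefficient $(\ell/c)^2$ of $\sigma^2/c$ improves to $\kappa^{3/2}(\ell/c)^{1/2}$. By Theorem 9, this is optimal when $h$ and $L$ are unrestricted.

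(ii) The Itô correction determines the worst-case order in the range $1\lesssim H\lesssim\min\{L/c,\sqrt{\ell/(c\kappa)}\}$. Below this range, the error has the order of a linear filter's. Above it, the field varies too slowly to exploit the whole drift.

(iii) Our examples are Lipschitz but not $C^2$. In [1], smoothness of $F$ serves to make $\phi$ twice differentiable, which A5 asks for directly. We also take $\mathcal U=\mathbb R^m$, because an OU input leaves every compact set. ◁

## 5 Conclusion

For Euclidean contracting dynamics in dimension at least two, the Lipschitz constant of the equilibrium map does not control tracking under OU or JD inputs. The missing quantity is the variation of the Itô drift of the equilibrium curve. For OU inputs, (2) gives the exact order of the worst error that this drift can cause under given Lipschitz constants. For gradient flows, we have not determined the sharp order in fixed dimension or the sharp dependence on $\ell$.

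## Appendix A: Proof of Lemma 3

(Proof of item 1) Let $A_s=s^{-1}\int_0^sP_r\,dr$. For $\psi\in L^2$, the map $A_s\psi$ is in the domain of $\mathcal L$, and

$$
\mathcal E(\phi,A_s\psi)=s^{-1}\mathbb E\langle\phi-P_s\phi,\psi\rangle .
$$

Since $|\psi|\le1$ implies $|A_s\psi|\le1$, we get $s^{-1}\|P_s\phi-\phi\|_1\le V(\phi)$. For $\psi\in\mathcal D$, we have $A_s\psi\to\psi$ in $\mathcal D$. Hence $V(\phi)\le\liminf_{s\downarrow0}s^{-1}\|P_s\phi-\phi\|_1$.

(Proof of item 2) This is a variant of the classical fact that unit vector fields generate the unit ball of continuous vector fields [14]. Let $V'\le V(\phi)$ denote the supremum over unit fields. We may assume $V'<\infty$.

For scalar $\chi\in\mathcal T$ with $|\chi|\le1/2$ and for $j\ne k$, the field $\chi\mathbf e_j$ is the average of the unit fields $\chi\mathbf e_j\pm\sqrt{1-\chi^2}\,\mathbf e_k$. Hence $|\mathcal E(\phi,\psi)|\le2nV'\sup|\psi|$ on $\mathcal T$. By the Riesz theorem on the one-point compactification of $\mathbb R^m$, there are a finite measure $\mu$ and a Borel unit field $\eta$ such that

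$$
\mathcal E(\phi,\psi)=\int\langle\psi,\eta\rangle\,d\mu\qquad\text{for all }\psi\in\mathcal T.
$$

Write $\eta=S\circ\alpha$, where $S$ is the spherical coordinate map and $\alpha$ is a bounded Borel map into $\mathbb R^{n-1}$. Approximate $\alpha$ in $L^1(\mu)$ by maps $\alpha_k\in\mathcal T$. The unit fields $S\circ\alpha_k$ show that $\mu$ has total mass at most $V'$. Thus $\mathcal E(\phi,\psi)\le V'$ whenever $\psi\in\mathcal T$ and $|\psi|\le1$.

Finally, let $\psi\in\mathcal D$ with $|\psi|\le1$, and take $\psi_k\in\mathcal T$ converging to $\psi$ in $\mathcal D$. Let $\Pi^{(k)}$ be mollifications of the projection onto the unit ball, converging uniformly to it. They are $1$-Lipschitz and take values in the ball. Hence $\Pi^{(k)}\circ\psi_k\to\psi$ in $L^2$ with bounded energy, and $\mathcal E(\phi,\psi)\le V'$. ∎

## Appendix B: Proof of Proposition 7

(Proof of item 1) Write $F=-A(u)e$. By (3),

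$$
\mathcal E(\bar x-\phi,\bar x)=-\mathbb E\langle\bar x-\phi,A(u)(\bar x-\phi)\rangle\le0 .
$$

The Cauchy–Schwarz inequality then gives $\mathcal E(\bar x)\le\mathcal E(\phi)$. By (4), $c\,\mathbb E|e|^2\le\mathcal E(\phi,\bar x)\le\mathcal E(\phi)$.

(Proof of item 2) Along the trajectory, $\dot x=-k_te$ with $k_t\in[c,L]$. Thus $x_0$ is an average of the values $\phi(u_{-s})$, under a probability measure that gives $(s,\infty)$ mass at most $\exp(-cs)$. Consequently,

$$
|e_0|\le\kappa\int_0^\infty c\exp(-cs)\max_{0\le r\le s}|u_{-r}-u_0|\,ds .
$$

By reversibility and Doob's inequality, the maximum has $L^2$-norm at most $2\sigma\sqrt s+s\sigma\sqrt{c/2}$. Integration gives $\|e\|_2\le(\sqrt\pi+1/\sqrt2)\,\kappa\sigma/\sqrt c$. ∎

## Appendix C: Proof of Theorem 8

Let $\dot y=F(y,u_t)$ with $y_0=0$. As in [1, 4], Itô's formula and A1 give $\limsup\mathbb E|x_t-y_t|^2\le\sigma_x^2/(2c)$. We may therefore assume $\Sigma=0$ and $x_0=0$.

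Let $\psi$ be a $\kappa$-Lipschitz $C^2$ map with bounded Laplacian. Put $z=x-\psi(u)$ and $Z=\|z_t\|_2$. Since $c\|\xi_t\|_2\to\sigma\sqrt{c/2}$, Itô's formula gives, for large $t$,

$$
\frac12\frac d{dt}Z^2\le\mathbb E\langle z,F(x,u)\rangle+|J|+\kappa(v+\sigma\sqrt c)Z+\frac{\kappa^2\sigma^2}2,\qquad J:=\frac{\sigma^2}{2m}\mathbb E\langle z,\Delta\psi(u)\rangle . \tag{12}
$$

In each case below, the right-hand side is at most $-\frac c2Z^2+\alpha Z+\beta$ for constants $\alpha,\beta$. This implies

$$
\limsup Z^2\le\frac{4\alpha^2}{c^2}+\frac{4\beta}c .
$$

The last two terms of (12) contribute at most a universal multiple of $\kappa^2v^2/c^2+\kappa^2\sigma^2/c$. It remains to bound the first two.

*The bound with $H$.* Take $\psi=\phi$. Then $\langle z,F\rangle\le-c|z|^2$ and $|J|\le h\sigma^2Z/2$. This is the argument of [1].

*The bounds with $L$.* Take $\psi(u)=\mathbb E\phi(u+\sigma\sqrt{\tau/m}\,\zeta)$, where $\zeta$ is standard Gaussian in $\mathbb R^m$. Then $|\psi-\phi|\le\kappa\sigma\sqrt\tau$. Gaussian integration by parts gives

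$$
\Delta\psi(u)=\frac{\sqrt m}{\sigma\sqrt\tau}\,\mathbb E\big[D\phi(u+\sigma\sqrt{\tau/m}\,\zeta)\,\zeta\big],\qquad\text{so}\qquad|J|\le\frac{\kappa\sigma}{2\sqrt\tau}Z .
$$

By A1 and A2,

$$
\langle z,F(x,u)\rangle\le-c|z|^2+L\kappa\sigma\sqrt\tau\,|z| . \tag{13}
$$

The choice $\tau=1/L$ gives the bound with $L/c$. For a gradient field, strong convexity and the minimality of $\phi$ give instead

$$
\langle z,F(x,u)\rangle\le f(\psi,u)-f(x,u)-\frac c2|z|^2\le\frac L2\kappa^2\sigma^2\tau-\frac c2|z|^2 .
$$

The choice $\tau=(cL)^{-1/2}$ gives the bound with $\sqrt{L/c}$. In both cases $\tau\le1/c$, so $|z-e|^2\le\kappa^2\sigma^2/c$.

*The bound with $\ell$.* Increasing $\ell$ if necessary, assume $c\kappa\le\ell<\infty$. Set $T=\sqrt{\kappa/(c\ell)}\le1/c$, and keep the mollified $\psi$, with $\tau>0$ arbitrary. Fix $t\ge T$ and define

$$
k(s)=\Big(1-\frac{t-s}T\Big)_+,\qquad\delta=\frac{\sqrt m}\sigma\int_0^t(\dot k+ck)\,dB_s\in\mathbb R^m .
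$$

The integrand is bounded by $2/T$ and supported on an interval of length $T$. Hence $\|\delta\|_2\le2m/(\sigma\sqrt T)$.

Shift the $j$th component of $B$ by $\epsilon\frac{\sqrt m}\sigma\int_0^{\cdot}(\dot k+ck)\,ds$. This shifts $u_s$ by $\epsilon k(s)\mathbf e_j$. By A1 and A4, it changes $x_t$ by at most $|\epsilon|\ell T$, and hence $z_t$ by at most $|\epsilon|(\ell T+\kappa)$. Apply the Cameron–Martin formula to $\langle z_t,\partial_j\psi(u_t)\rangle$, divide the resulting difference by $\epsilon$, and let $\epsilon\to0$. We obtain

$$
\Big|\mathbb E\langle z_t,\partial_j^2\psi(u_t)\rangle-\mathbb E\big[\langle z_t,\partial_j\psi(u_t)\rangle\,\delta_j\big]\Big|\le\kappa(\ell T+\kappa).
$$

Summing over $j$ and using $|D\psi\,\delta|\le\kappa|\delta|$ yields

$$
|J|\le\frac{\sigma^2}2\kappa(\ell T+\kappa)+\frac{\kappa\sigma}{\sqrt T}Z,
$$

uniformly in $\tau$. Combine this with (12) and (13), take the limit superior in $t$, and let $\tau\to0$. The two new contributions have the same order,

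$$
\frac{\sigma^2\kappa\ell T}c=\frac{\kappa^2\sigma^2}{c^2T}=\frac{\kappa^2\sigma^2}c\sqrt{\frac\ell{c\kappa}} .
$$

Taking the best of the bounds proves the theorem. ∎

## Appendix D: Proof of Theorem 9

The upper bounds follow from Theorem 8. For $m=1$, the gradient field $F=-c(x-\kappa u\,\mathbf e_1)$ meets all the constraints and has $\mathbb E|e|^2=\kappa^2\sigma^2/(4c)$. It settles the lower bounds whenever the relevant minimum is below a fixed universal constant.

For the remaining cases, take a parameter $\nu\ge1$ and put

$$
\omega=c\nu,\qquad\rho=\frac{\kappa\sigma}{\sqrt{2\omega}},\qquad R=\rho\nu,\qquad\text{so that}\quad R^2=\frac{\kappa^2\sigma^2}{2c}\,\nu .
$$

We construct fields with $\|e\|_2\gtrsim R$.

### Proof of item 1

*The field.* Let $m=1$ and identify $\mathbb R^2$ with $\mathbb C$. Set

$$
\lambda=\sqrt{2\omega}/\sigma,\qquad\beta(u)=\sin\lambda u,\qquad\phi=\mathrm i\rho\beta .
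$$

Then $\phi$ is $\kappa$-Lipschitz and $|\phi''|\le\kappa\lambda$. Define $G_0(0)=0$ and

$$
G_0(e)=-\arcsin\Big(\frac{\operatorname{Im}e}{|e|}\Big)\,\mathrm ie-2\nabla\big(q_0^2\big),\qquad q_0=\big(|e|/2-\operatorname{Re}e\big)_+ .
$$

This map is positively homogeneous and Lipschitz. Let $Q=I-\hat e\hat e^\top$. Almost everywhere, the Jacobian of the first term has symmetric part $-\operatorname{sign}(\operatorname{Re}e)\,Q$. The function $q_0^2$ is convex. Where $\operatorname{Re}e<0$, its Hessian is at least $q_0Q/|e|\succeq Q/2$. Hence $-G_0$ is monotone, and so is $-G(\cdot,u)$ for

$$
G(e,u):=G_0(e)+\beta(u)\,\mathrm ie .
$$

Let $\Pi_r$ be the projection onto the disk of radius $r$. With $e=x-\phi(u)$, define

$$
F=-ce+\omega\big[G_0(e)+\beta(u)\,\mathrm i\,\Pi_{2R}e-2(e-\Pi_Re)\big].
$$

For $|e|<2R$, the Jacobian of $\beta\,\mathrm i\,\Pi_{2R}e$ is skew. For $|e|>2R$, it has norm at most $1$, while the Jacobian of the monotone map $e-\Pi_Re$ is at least $I/2$. Thus A1 holds, with equilibrium map $\phi$.

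The field is $C_1\omega$-Lipschitz in $x$ for a universal $C_1\ge1$. Its Lipschitz constant in $u$ is at most

$$
C_1\omega\kappa+2\omega\lambda R\le(C_1+2)\,c\kappa\nu^2 .
$$

Condition A5 holds if $2\nu\le H$. Therefore, when $N\ge C_1+2$, the choice $\nu=N/(C_1+2)$ satisfies A1–A5.

*The probe.* Let

$$
\vartheta_t=\int_0^\infty\omega\exp(-\omega s)\,\beta(u_{t-s})\,ds,\qquad g=\exp(\mathrm i\vartheta).
$$

Since $|\vartheta|\le1<\pi/3$, the function $q_0$ vanishes near $g$. Hence $\dot g=\omega(\beta-\vartheta)\,\mathrm ig=\omega G(g,u)$ and $\langle G(g,u),g\rangle=0$.

We compare $e$ with distant points on the ray through $g$, as in the construction of a Busemann function. For $s>0$, monotonicity and homogeneity give $\langle G(e,u)-sG(g,u),e-sg\rangle\le0$. Dividing by $s$ and letting $s\to\infty$, we get

$$
\langle G(e,u),g\rangle+\langle e,G(g,u)\rangle\ge0 .
$$

Also, $|F+ce-\omega G|\le3\omega(|e|-R)_+$. The stationarity identity (9), applied to this $g$, therefore yields

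$$
\mathbb E\langle\phi,\dot g\rangle\le c\,\mathbb E|e|+3\omega\,\mathbb E(|e|-R)_+ .
$$

By (4),

$$
2\omega R\,\mathbb E(|e|-R)_+\le-\mathbb E\langle F,e\rangle=\mathbb E\langle F,\phi\rangle\le C_1\omega\rho\,\mathbb E|e| .
$$

Since $\omega\rho=cR$, we conclude that

$$
\mathbb E\langle\phi,\dot g\rangle\le\big(1+\tfrac32C_1\big)\,c\,\mathbb E|e| . \tag{14}
$$

*The rectified drift.* By stationarity, $\dot\vartheta\,\vartheta\cos\vartheta$ and $\dot\vartheta\,\vartheta$ have mean zero. Using $\dot\vartheta=\omega(\beta-\vartheta)$ and $\cos\vartheta\ge1/2$, we obtain

$$
\mathbb E\langle\phi,\dot g\rangle=\rho\,\mathbb E[\beta\dot\vartheta\cos\vartheta]=\rho\omega\,\mathbb E[(\beta-\vartheta)^2\cos\vartheta]\ge\frac{\rho\omega}2\,\mathbb E[\beta(\beta-\vartheta)] .
$$

The Gaussian variables $\lambda u_0$ and $\lambda u_{-s}$ have variance $\nu$ and correlation $r=\exp(-cs)$. Thus

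$$
\mathbb E\big[\beta(u_0)(\beta(u_0)-\beta(u_{-s}))\big]=\tfrac12\big(1-\exp(-\nu(1-r))\big)\big(1+\exp(-\nu(1+r))\big)\ge0 .
$$

For $s\ge1/\omega$ we have $\nu(1-r)\ge1/2$, so this expression exceeds $1/6$. Those values of $s$ carry weight $\exp(-1)>1/3$ in the definition of $\vartheta$. Hence $\mathbb E\langle\phi,\dot g\rangle\ge cR/36$, and (14) gives $\mathbb E|e|\gtrsim R$. ∎

### Proof of item 2

Let $\nu=\frac13\min\{H,\sqrt{L/c}\}$. We may assume $\nu\ge10^4$. Take $m=\lceil\nu\rceil$ and $n=2m$, and set

$$
\lambda=\frac{\sqrt{2m\omega}}\sigma,\qquad d(u)=\frac1{\sqrt m}\big(\exp(\mathrm i\lambda u_j)\big)_{j=1}^m\in\mathbb C^m,\qquad\phi=\rho d .
$$

The columns of $Dd$ are orthogonal to each other and to $d$, and they have length $\sqrt{2\omega}/\sigma$. Hence $\phi$ is $\kappa$-Lipschitz. Moreover, $|\Delta\phi|/m=\kappa\sqrt{2\omega}/\sigma\le h$. Use the gradient field (6) with $b=1/2$ and $K=c\nu^2$. Its Lipschitz constant in $x$ is at most $7c\nu^2\le L$.

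We have

$$
\mathcal Ld=-\omega d-c\,(Dd)u,\qquad\|c\,(Dd)u\|_2=\sqrt{c\omega},\qquad\|\mathcal Ld\|_2\le2\omega .
$$

In Lemma 5, $\Gamma\le\omega/m\le c$. This is the only place where the large dimension is used.

Put $X=\sqrt K\,\|p\|_2$. The second inequality of (8) gives $\frac34X^2\le2\sqrt c\,X+c$. Hence $X\le4\sqrt c$ and $\mathbb Ep\le4/\nu$. Since $\langle g,d\rangle\ge\frac12-p$,

$$
\mathcal E(\phi,\bar g)=-\rho\,\mathbb E\langle g,\mathcal Ld\rangle\ge\rho\omega\Big(\frac12-\frac4\nu-\frac1{\sqrt\nu}\Big).
$$

On the other hand, (4) and $x=\rho d+e$ give

$$
K\mathbb Eq^2\le-\rho\,\mathbb E\langle x,\mathcal Ld\rangle\le\rho^2\omega+2\rho\omega\|e\|_2 .
$$

Insert these estimates into (7), using $K\mathbb E[pq]\le X\sqrt{K\mathbb Eq^2}$, and divide by $\rho\omega$. With $Y=\|e\|_2/R$, the result is

$$
\frac12-\frac4\nu-\frac1{\sqrt\nu}\le Y+8\sqrt{\frac1\nu+2Y}.
$$

For $\nu\ge10^4$, this forces $Y\ge10^{-3}$. ∎

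## References

[1] Y. Kawano, S. Betteti, A. Davydov, and F. Bullo. Incremental input-to-state stability and equilibrium tracking for stochastic contracting dynamics. arXiv:2602.18382, 2026.

[2] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo. Time-varying convex optimization: A contraction and equilibrium tracking approach. *IEEE Transactions on Automatic Control*, 70(11):7446–7460, 2025.

[3] H. D. Nguyen, T. L. Vu, K. Turitsyn, and J.-J. E. Slotine. Contraction and robustness of continuous time primal-dual dynamics. *IEEE Control Systems Letters*, 2(4), 2018.

[4] Q.-C. Pham, N. Tabareau, and J.-J. E. Slotine. A contraction theory approach to stochastic incremental stability. *IEEE Transactions on Automatic Control*, 54(4):816–820, 2009.

[5] Y. Wu. Curvature-dependent path concentration in stochastic fast-slow systems with noise on the slow variable. arXiv:2607.16217, 2026.

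[6] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *Journal of Optimization Theory and Applications*, 189, 2021.

[7] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *Journal of Machine Learning Research*, 24, 2023.

[8] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

[9] M. Fukushima. On semi-martingale characterizations of functionals of symmetric Markov processes. *Electronic Journal of Probability*, 4, 1999.

[10] P. Protter. *Stochastic Integration and Differential Equations*. Springer, 2nd edition, 2004.

[11] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26, 1977.

[12] P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 361, 2002.

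[13] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[14] J. Cantwell. A topological approach to extreme points in function spaces. *Proceedings of the American Mathematical Society*, 19, 1968.
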